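\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Solutionless Multigames: Limits of Pure Bayesian Nash Equilibrium with Linear Payoffs and a Continuum of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a uniform multigame, each agent's utility is an average of $m$ local games with privately known weights. Huot and Edalat studied pure Bayesian Nash Equilibria of these games with two actions. We ask how far existence extends to a continuum of actions. For every $m\ge2$ we construct a symmetric two-agent multigame, with $C^\infty$ utilities and an interval of actions, that has no pure equilibrium under \emph{any} common prior. In the other direction, we prove that a pure equilibrium exists if the types are independent and absolutely continuous, the action sets are compact subsets of $\R^d$ with $d\le m-2$, the utilities are $C^{1,1}$, and the expected marginal utilities have rank $d$. The dimension and smoothness conditions are sharp. Keeping the rank condition, we construct games with no pure equilibrium under any independent prior, both for $d=m-1$ with analytic utilities, and for $1\le d\le m-1$ with $C^{1,\omega}$ utilities, where $\omega$ is any modulus with $\omega(s)/s\to\infty$ as $s\to0$. With finitely many actions no such games exist, which confirms a postulate of Huot and Edalat.
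\end{abstract}

\section{Introduction}

Private information can take the place of randomization. An agent whose preferences are unknown looks unpredictable to its opponents even when it follows a deterministic rule. For this reason a Bayesian game can have a pure equilibrium when none of the underlying complete information games has one.

Huot and Edalat \cite{HE} study this effect in uniform multigames, where one action is evaluated in several local games at once. For two actions, they prove the existence of a pure equilibrium under continuous priors and a non-degeneracy condition. They also postulate that no $2\times2$ double game is \emph{solutionless}, that is, without a pure equilibrium for every choice of finite type spaces and independent priors. Larger action sets are left as future work. We show where both statements stop being true as the action sets grow.

\subsection{Uniform multigames with compact action sets}

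Throughout, $m\ge2$ and $\Delta=\{\theta\in\R^m_+:\sum_j\theta_j=1\}$. We write $\lambda$ for Lebesgue measure on the affine hull of $\Delta$, $|\cdot|$ for the Euclidean norm, and $\one=(1,\dots,1)\in\R^m$.

\begin{dfn}
A (normalized) \emph{uniform multigame} with $m$ local games consists of finitely many agents $i$, nonempty compact action sets $A_i\subset\R^d$, and continuous maps $u_i:\prod_kA_k\to\R^m$. Agent $i$ of type $\theta_i\in\Delta$ receives $\theta_i\cdot u_i(a_i,a_{-i})$.
\end{dfn}

A \emph{prior} is a Borel probability measure on type profiles, common to all agents, with marginals $p_i$. It is \emph{independent} if it is the product of the $p_i$. An independent prior is \emph{continuous} if every $p_i$ is absolutely continuous with respect to $\lambda$. A mixed strategy is a Borel probability kernel from $\Delta$ to $A_i$, and a pure strategy is a Borel map $s_i:\Delta\to A_i$. A profile is a \emph{Bayesian Nash Equilibrium} (BNE) if $p_i$-almost every type of each agent $i$ plays only actions that maximize its conditional expected utility.

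\begin{thm}[special case of Milgrom and Weber {\cite[Theorem 1]{MW}}]\label{thm:MW}
Every uniform multigame has a mixed BNE under every independent prior.
\end{thm}

\subsection{Regular and solutionless multigames}

When we speak of smoothness, the $u_i$ are given on a neighbourhood of $\prod_kA_k$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. A game is $C^{1,\omega}$ if its utilities are $C^1$ and $|Du_i(a)-Du_i(a')|\le C\omega(|a-a'|)$ for some constant $C$ and all $a\ne a'$. The case $\omega(s)=s$ is written $C^{1,1}$.

\begin{dfn}
A $C^1$ multigame is \emph{regular} if the $m\times d$ matrix $\int D_{a_i}u_i(a_i,a_{-i})\,d\nu(a_{-i})$ has rank $d$ for every agent $i$, every $a_i\in A_i$ and every probability measure $\nu$ on $A_{-i}$.
\end{dfn}

For $d=1$, regularity says that the expected marginal utilities of the local games never vanish together. It is the infinitesimal form of the non-zero threshold vector condition of \cite{HE}.

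\begin{dfn}
A multigame is \emph{solutionless} if it has no pure BNE under any independent prior.
\end{dfn}

This is more demanding than the definition in \cite{HE}, which only involves priors with finite support.

Theorem~\ref{thm:exist} shows that a regular $C^{1,1}$ multigame with $d\le m-2$ has a pure BNE under every continuous prior. In other words, it is enough that types have more dimensions than actions. Our examples show that each of the four hypotheses is needed. The relaxed hypothesis is printed in bold.

\begin{center}
\begin{tabular}{lllll}
\toprule
Dimension & Utilities & Regular & Pure BNE & Result\\
\midrule
$d\le m-2$ & $C^{1,1}$ & yes & for every continuous prior & Theorem~\ref{thm:exist}\\
\midrule
$\boldsymbol{d=m-1}$ & analytic & yes & for no independent prior & Theorem~\ref{thm:sharp}(1)\\
$1\le d\le m-2$ & $\boldsymbol{C^{1,\omega}}$, $\omega(s)/s\to\infty$ & yes & for no independent prior & Theorem~\ref{thm:sharp}(2)\\
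$d=1$, any $m$ & $C^\infty$ & \textbf{not required} & for no prior at all & Theorem~\ref{thm:smooth}\\
$d=1$, $m\ge3$ & analytic & yes & none for a \textbf{singular} prior & Corollary~\ref{cor:singular}\\
 & & & of full dimension & \\
\bottomrule
\end{tabular}
\end{center}

In particular, no number of extra type dimensions compensates for the loss of a Lipschitz derivative.

\subsection{Related work}

Linear multidimensional Bayesian games are studied in \cite{EG,HE}. With independent atomless types and private values, pure equilibria exist for finite action sets \cite{RR,MW} and for countable compact ones \cite{KS}. The limits of the continuous-prior theorem of \cite{HE} must therefore be sought among uncountable action sets.

The closest earlier work is the example of Khan, Rath and Sun \cite{KRS}. It has two agents, uniform types in $[0,1]$, actions in $[-1,1]$, and no pure equilibrium. Its payoffs are neither smooth nor linear in the type. Khan and Zhang \cite{KZ} adapt it to any given non-saturated information spaces. We borrow its mechanism: each type has its own set of tied actions, and the opponent exploits any imbalance among them. Our contribution is to make one game work for all priors simultaneously, with linear payoffs, in every type dimension, and up to the exact smoothness threshold.

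Known positive results for uncountable action sets use order structure \cite{Athey,Reny}, a potential \cite{EH}, saturated information spaces \cite{KZ}, or diffuse payoff-irrelevant information \cite{HS}. Theorem~\ref{thm:exist} assumes none of these. Its last step is the standard purification argument found in He and Sun \cite{HS}, but the diffuseness that they assume is here derived from convexity (Lemma~\ref{lem:hide}). Conditional measures on the faces of a convex function are studied in \cite{CD}, and the device of sliding a set to obtain disjoint copies is familiar from optimal transport \cite{BC}. Section~\ref{sec:smooth} uses the digit functions of Schoenberg's space-filling curve \cite{Sch}. That very thin sets can have smooth convex hulls is known from Wieacker \cite{Wie}.

\section{Uniform multigames with continuous priors}

\subsection{General remarks}

Fix an independent prior and a strategy profile, and let $\mu_k$ be the distribution of agent $k$'s action. The expected utility of action $a$ for type $\theta_i$ is $\theta_i\cdot v_i(a)$, where
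\begin{equation}\label{eq:v}
v_i(a)=\int u_i(a,a_{-i})\,d\Big(\bigotimes_{k\ne i}\mu_k\Big)(a_{-i})\in\R^m .
\end{equation}
Almost every type has a unique optimal vector in $v_i(A_i)$. Several actions may produce that vector, however, even in a regular game, and the opponents may care which of them is used. To reproduce a mixture of these actions with a pure strategy, the agent needs private information beyond the optimal vector itself.

\subsection{The optimal utility vector}

\begin{lemma}\label{lem:hide}
Let $A\subset\R^d$ be nonempty and compact, with $d\le m-2$. Let $v$ be a $C^{1,1}$ map from a neighbourhood of $A$ to $\R^m$ such that $Dv$ has rank $d$ on $A$. There are a Borel set $F\subset\Delta$ with $\lambda(\Delta\setminus F)=0$ and a Borel map $g:F\to v(A)$ such that:
\begin{enumerate}
\item $g(\theta)$ is the only maximizer of $w\mapsto\theta\cdot w$ on $v(A)$;
\item every Borel subset of $F$ on which $g$ is injective is $\lambda$-null.
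\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: quadratic growth.} Put $V=v(A)$. For $c>0$, let $F_c$ be the set of $\theta\in\Delta$ for which some $g(\theta)\in V$ satisfies
\begin{equation}\label{eq:growth}
\theta\cdot(g(\theta)-w)\ge c\,|g(\theta)-w|^2\qquad\text{for all }w\in V.
\end{equation}
The set $F_c$ is closed because $V$ is compact, and $g(\theta)$ is the unique maximizer. Adding two instances of \eqref{eq:growth} gives
$(\theta-\theta')\cdot(g(\theta)-g(\theta'))\ge2c|g(\theta)-g(\theta')|^2$, so $g$ is Lipschitz on $F_c$. Let $F=\bigcup_kF_{1/k}$.

The function $h(\theta)=\max_{w\in V}\theta\cdot w$ is convex and Lipschitz on $\R^m$. By Alexandrov's theorem \cite[\S6.4]{EvG}, it has a second-order Taylor expansion almost everywhere. Since $h$ is positively homogeneous, this holds at $\lambda$-almost every $\theta\in\Delta$. At such a point any maximizer $g$ is a subgradient, so $g=\nabla h(\theta)$. Hence for some $L>0$,
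\[
h(\theta+y)\le\theta\cdot g+y\cdot g+L|y|^2\qquad\text{for all }y\in\R^m .
\]
(For large $y$ this follows from the Lipschitz property.) The left side is at least $(\theta+y)\cdot w$ for $w\in V$. Taking $y=(w-g)/(2L)$ gives \eqref{eq:growth} with $c=1/(4L)$. Thus $\lambda(\Delta\setminus F)=0$.

\emph{Step 2: a Lipschitz normal direction.} Suppose that $g$ is injective on a Borel set $E\subset F$ with $\lambda(E)>0$. By the rank condition, finitely many closed balls on which $v$ is bi-Lipschitz cover $A$. Passing to a subset of positive measure, we may assume that $E\subset F_c$ for some $c$, and that $g(E)\subset V':=v(A\cap B)$ for one of these balls $B$. Then $g(\theta)=v(a(\theta))$ for a Lipschitz map $a:E\to A\cap B$.

Let $\Gamma(\theta)$ be the $m\times(d+1)$ matrix formed by $\one$ and the columns of $Dv(a(\theta))$. Its entries are Lipschitz on $E$. Shrinking $E$ again, we may assume that $E$ is compact, that $\Gamma$ has constant rank $\kappa$ on $E$, and that a fixed $\kappa\times\kappa$ minor does not vanish on $E$. Since $\kappa\le d+1<m$, we can adjoin one further row to this minor. Cramer's rule then gives a non-zero vector $\xi(\theta)$, orthogonal to all columns of $\Gamma(\theta)$, whose entries are zeros or signed minors of $\Gamma(\theta)$. So $\xi$ is bounded and Lipschitz on $E$.

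Since $\xi(\theta)$ is orthogonal to the columns of $Dv(a(\theta))$, Taylor's formula on $B$ gives, for $\theta\in E$ and $w=v(a')$ with $a'\in A\cap B$,
\begin{equation}\label{eq:normal}
|\xi(\theta)\cdot(g(\theta)-w)|\le C|a(\theta)-a'|^2\le C'|g(\theta)-w|^2 .
\end{equation}

\emph{Step 3: sliding $E$.} Put $T_t(\theta)=\theta+t\xi(\theta)$. This point lies in the affine hull of $\Delta$, because $\xi(\theta)\cdot\one=0$. Choose $t_0>0$ with $t_0C'<c$ and $t_0\operatorname{Lip}(\xi)\le1/2$. For $0\le t\le t_0$ the map $T_t$ is bi-Lipschitz on $E$, so $T_t(E)$ is a compact set of positive measure.

By \eqref{eq:growth} and \eqref{eq:normal}, $g(\theta)$ is the unique maximizer of $w\mapsto T_t(\theta)\cdot w$ on $V'$. Therefore $T_t(\theta)=T_{t'}(\theta')$ implies $g(\theta)=g(\theta')$, hence $\theta=\theta'$, hence $t=t'$. We have obtained uncountably many disjoint sets of positive Lebesgue measure, which is impossible.
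\end{proof}

\subsection{Existence of pure Bayesian Nash Equilibrium}

\begin{thm}\label{thm:exist}
A regular $C^{1,1}$ uniform multigame with $d\le m-2$ has a pure BNE under every independent continuous prior. Moreover, for every mixed BNE there is a pure BNE with the same action distributions and, almost surely, the same interim utilities.
\end{thm}

\begin{proof}
Take a mixed BNE, which exists by Theorem~\ref{thm:MW}, and fix an agent $i$. The map $v=v_i$ of \eqref{eq:v} satisfies the hypotheses of Lemma~\ref{lem:hide}, and $p_i(F)=1$. In equilibrium, the type $\theta$ and the action $a$ of agent $i$ satisfy $v(a)=g(\theta)$ almost surely. So the law of $g$ under $p_i$ equals the law of $v$ under $\mu_i$.

Let $p^w$ be a regular conditional distribution of $\theta$ given $g(\theta)=w$. On the Borel set $E=\{\theta\in F:p^{g(\theta)}(\{\theta\})>0\}$ the map $g$ is countable-to-one. By the Lusin--Novikov theorem \cite[Theorem 18.10]{Kec}, $E$ is a countable union of Borel sets on which $g$ is injective. Lemma~\ref{lem:hide} gives $\lambda(E)=0$, so $p_i(E)=0$. But $p_i(E)$ is the expected total mass of the atoms of $p^w$. Hence $p^w$ is atomless for almost every $w$.

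Fix a Borel injection $\beta:\Delta\to\R$ and set $U(\theta)=p^{g(\theta)}\{\theta':\beta(\theta')\le\beta(\theta)\}$. Conditionally on $g$, the variable $U$ is uniform on $[0,1]$. Let $\mu^w$ be the conditional distribution of $a\sim\mu_i$ given $v(a)=w$. There is a Borel map $Q$ such that $Q(w,\cdot)$ sends the uniform distribution to $\mu^w$ \cite[Lemma 3.22]{Kal}. Define $s_i(\theta)=Q(g(\theta),U(\theta))$ on $F$, and let $s_i$ be constant elsewhere.

The pair $(g(\theta),s_i(\theta))$ has the law of $(v(a),a)$. Thus $s_i(\theta)$ has law $\mu_i$, and $v(s_i(\theta))=g(\theta)$ almost surely. Making this replacement for every agent leaves all the maps \eqref{eq:v} unchanged, so $(s_i)_i$ is the required equilibrium.
\end{proof}

\section{Solutionless multigames}

\subsection{General remarks}

We first confirm the postulate of \cite{HE}. It is a short consequence of Theorem~\ref{thm:MW}.

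\begin{prop}\label{prop:finite}
Every uniform multigame with finite action sets has a pure BNE under some independent prior that gives agent $i$ at most $|A_i|$ types.
\end{prop}

\begin{proof}
Identify an edge of $\Delta$ with $[0,1]$, give each agent the uniform distribution on it, and take a mixed BNE with action distributions $\mu_i$. The expected utility of each action of agent $i$ is an affine function on $[0,1]$. Split $[0,1]$ into the maximal intervals $J$ on which the upper envelope of these functions is affine. In the interior of $J$, the best responses are exactly the actions whose function equals the envelope on $J$. No action has this property for two intervals, so these actions have total $\mu_i$-probability equal to the length of $J$.

Cut $J$ into subintervals whose lengths are the positive probabilities $\mu_i(a)$ of these actions. Place a type of probability $\mu_i(a)$ at the midpoint of the subinterval of $a$, and let it play $a$. The new types are distinct and the action distributions are unchanged. Hence every new type plays a best response.
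\end{proof}

Our counterexamples have two agents with a common action set $A$, and utilities
\begin{equation}\label{eq:form}
u_i(a_i,a_{-i})=v(a_i)+H_i(a_i,a_{-i})\one,\qquad H_1(a,b)=-H_2(b,a).
\end{equation}
Type $\theta$ thus receives a private term $\theta\cdot v(a_i)$ and a zero-sum transfer. The game is symmetric when $H_1=H_2$. Let $R(\theta)$ be the set of maximizers of $\theta\cdot v$ on $A$.

\begin{dfn}
The map $v$ is \emph{revealing} if $R(\theta)\cap R(\theta')=\emptyset$ for all $\theta\ne\theta'$ in $\Delta$.
\end{dfn}

\begin{lemma}\label{lem:ties}
Consider a game of the form \eqref{eq:form} with $v$ revealing. Suppose that for every $i$, every $\theta\in\Delta$ and every probability measure $\nu$ on $A$, some $a\in R(\theta)$ satisfies $\int H_i(a,b)\,d\nu(b)\ge0$. Let $(s_1,s_2)$ be a pure BNE under any prior, and let $\nu_{\theta_i}$ be the conditional law of the opponent's action given $\theta_i$. Then there are Borel maps $f_i:\R^m\to A$ such that, almost surely:
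\begin{enumerate}
\item $s_i(\theta_i)\in R(\theta_i)$;
\item $\int H_i(a,b)\,d\nu_{\theta_i}(b)\le0$ for every $a\in R(\theta_i)$;
\item $s_i(\theta_i)=f_i\big(v(s_i(\theta_i))\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(\theta)=\max_A\theta\cdot v$, and let $U_i(\theta_i)$ be the interim equilibrium utility. By hypothesis $U_i(\theta_i)\ge h(\theta_i)$ almost surely. The transfers cancel, so
\[
\sum_i\E\,U_i(\theta_i)=\sum_i\E\,[\theta_i\cdot v(s_i(\theta_i))]\le\sum_i\E\,h(\theta_i).
\]
Therefore $U_i(\theta_i)=\theta_i\cdot v(s_i(\theta_i))=h(\theta_i)$ almost surely. This gives (1), and (2) holds because no deviation to $a\in R(\theta_i)$ is profitable.

By (1) and the revealing property, $v\circ s_i$ is injective on a Borel set of full measure. An injective Borel map has a Borel image and a Borel inverse \cite[Theorem 15.1]{Kec}. Composing this inverse with $s_i$, and extending by a constant, gives (3).
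\end{proof}

We also fix a dense sequence $(w_k)_{k\ge1}$ in the unit sphere of $\R^m$. Distinct points of $\Delta$ are linearly independent, so
\begin{equation}\label{eq:sep}
\theta\ne\theta'\text{ in }\Delta\quad\Longrightarrow\quad\theta\cdot w_k>0>\theta'\cdot w_k\ \text{ for infinitely many }k.
\end{equation}
Angles below are added modulo $2\pi$.

\subsection{Example}

\begin{prop}\label{prop:example}
The double game \eqref{eq:form} with $A=[0,2\pi]$ and
\[
v(a)=(\cos2a,\sin2a),\qquad H_1(a,b)=\sinh(\cos a\cos b)=-H_2(b,a)
\]
is regular and solutionless.
\end{prop}

\begin{proof}
We have $|v'|=2$ and $|\one|=\sqrt2$. Also $|\partial_aH_i|\le|\sin a|\cosh(\cos a)\le1$, since $(1-c^2)\cosh^2c\le(1-c^2)e^{c^2}\le1$ for $|c|\le 1$. So the game is regular.

If $\theta$ has polar angle $\alpha\in[0,\pi/2]$, then $R(\theta)$ consists of the actions congruent to $\alpha/2$ modulo $\pi$. Thus $v$ is revealing. On $\bigcup_\theta R(\theta)$, the number $|\cos a|\in[1/\sqrt2,1]$ determines $v(a)$. The shift $a\mapsto a+\pi$ preserves $v$ and reverses the sign of $H_i$. So Lemma~\ref{lem:ties} applies, with equality in (2).

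Suppose that $(s_1,s_2)$ is a pure BNE under an independent prior. Let $\tau_i$ be the law of $|\cos s_i|$, with support $S_i$. By Lemma~\ref{lem:ties}(3), the sign of $\cos s_i$ is almost surely $\chi_i(|\cos s_i|)$ for a Borel function $\chi_i$ with values $\pm1$. By Lemma~\ref{lem:ties}(2) and continuity,
\[
\Phi_i(y)=\int\sinh(xy)\,\chi_i(x)\,d\tau_i(x)
\]
vanishes on $S_{-i}$. The function $\Phi_i$ is entire. It is not identically zero, because $\chi_i\tau_i\neq0$ and the odd monomials span a dense subspace of $C[1/\sqrt2,1]$. So $S_1$ and $S_2$ are finite.

Now $\Phi_i$ is a non-zero combination of $2|S_i|$ real exponentials, so it has at most $2|S_i|-1$ real zeros. Being odd, it has at most $|S_i|-1$ positive zeros. Hence $|S_2|<|S_1|<|S_2|$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:singular}
For every $m\ge3$ there are a regular analytic multigame with $d=1$ and an independent prior under which it has no pure BNE, such that each $p_i$ vanishes on all Borel sets of Hausdorff dimension less than $m-1$.
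\end{corollary}

\begin{proof}
Use $m-1$ copies of the second local game of Proposition~\ref{prop:example}. The resulting game is regular, and its utilities depend on a type only through the first coordinate.

Let $X_1$ be uniform on $[0,1]$, with binary digits $b_1,b_2,\dots$. Split the perfect squares into $m-2$ infinite sets, and use the digits $b_k$ indexed by these sets as the binary digits of $X_2,\dots,X_{m-1}$. A dyadic cube of side $2^{-k}$ prescribes at least $(m-1)k-\sqrt k$ distinct digits. So it contains $(X_1,\dots,X_{m-1})$ with probability at most $2^{-(m-1)k+\sqrt k}$. By the mass distribution principle, sets of dimension less than $m-1$ have probability zero.

Let $p_i$ be the law of the type whose first $m-1$ coordinates are $X_j/m$. This type is almost surely a Borel function of its first coordinate. A pure BNE would therefore give one for the game of Proposition~\ref{prop:example}.
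\end{proof}

\subsection{A smooth multigame with no pure equilibrium under any prior}\label{sec:smooth}

The next game reads an action as a sequence of digits. The even digits report the agent's type, and the odd digits place bets on the opponent's action.

\begin{thm}\label{thm:smooth}
For every $m\ge2$ there is a symmetric two-agent $C^\infty$ uniform multigame with action set $[0,2\pi]$ that has no pure BNE under any common prior, independent or not.
\end{thm}

\begin{proof}
Let $\varphi:\R\to[-1,1]$ be smooth and $2\pi$-periodic, equal to $1$ on $[0,\pi/2]$ and to $-1$ on $[\pi,3\pi/2]$. For $k\ge1$ put $\varphi_k(t)=\varphi(4^kt)$, so that $\varphi_k(t+\pi)=\varphi_k(t)$. Every sequence of signs occurs as $(\varphi_k(t))_k$. Indeed, if $t=2\pi\sum_{k\ge1}d_k4^{-k-1}$ with $d_k\in\{0,2\}$, then $4^kt$ lies in $[d_k\pi/2,\,d_k\pi/2+\pi/3]$ modulo $2\pi$.

List the functions $\cos t,\sin t,\cos3t,\sin3t,\dots$ as $Q_1,Q_2,\dots$, and define
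\[
v(t)=\sum_{k\ge1}2^{-k^2}\varphi_{2k}(t)\,w_k,\qquad
W(t,t')=\sum_{k\ge1}2^{-k^2}\varphi_{2k-1}(t)\,Q_k(t').
\]
Take $H_1=H_2=H$ in \eqref{eq:form}, where $H(t,t')=W(t,t')-W(t',t)$. For each $\ell$, the derivatives of order $\ell$ of the $k$-th terms are $O(2^{-k^2}16^{k\ell})$. So the game is $C^\infty$.

An action $t$ belongs to $R(\theta)$ exactly when $\varphi_{2k}(t)$ equals the sign of $\theta\cdot w_k$ whenever $\theta\cdot w_k\ne0$. By \eqref{eq:sep}, $v$ is revealing.

Given $\theta$ and $\nu$, choose $t\in R(\theta)$ such that each $\varphi_{2k-1}(t)\in\{\pm1\}$ has the sign of $\int Q_k\,d\nu$. Replacing $t$ by $t+\pi$ preserves every $\varphi_k(t)$ and reverses the sign of $W(t',t)$. So one of these two actions, call it $a\in R(\theta)$, satisfies
\begin{equation}\label{eq:bets}
\int H(a,t')\,d\nu(t')\ge\sum_{k\ge1}2^{-k^2}\Big|\int Q_k\,d\nu\Big| .
\end{equation}
In particular Lemma~\ref{lem:ties} applies.

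Suppose that $(s_1,s_2)$ is a pure BNE. By Lemma~\ref{lem:ties}(2) and \eqref{eq:bets}, $\E[Q_k(s_2(\theta_2))\mid\theta_1]=0$ almost surely for every $k$. Thus all odd Fourier coefficients of the law of $s_2(\theta_2)$ on $\R/2\pi\mathbb Z$ vanish, and this law is invariant under the shift by $\pi$. By Lemma~\ref{lem:ties}(3), it is concentrated on $S=\{t:f_2(v(t))\equiv t \bmod 2\pi\}$. Since $v(t+\pi)=v(t)$, the sets $S$ and $S+\pi$ are disjoint. They cannot both have probability one.
\end{proof}

\subsection{Regular solutionless multigames}

In a regular game, almost every type has only finitely many best responses, so it cannot place infinitely many bets. We return to the counting argument of Proposition~\ref{prop:example}, and begin by finding a substitute for $\sinh(xy)$ in several variables.

\begin{lemma}\label{lem:kernel}
Let $X=[-1,1]^D$ and $r=3D+2$. There is an analytic map $K:(-2,2)^D\times(-2,2)^D\to\R^r$ with the following property. For every non-zero complex Borel measure $\mu$ on $X$, the set
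\[
\Big\{y\in X:\int K(x,y)\,d\mu(x)=0\Big\}
\]
is finite and has fewer elements than the support of $\mu$.
\end{lemma}

\begin{proof}
List the monomials in $x$ by increasing degree as $P_0,P_1,\dots$, so that $\deg P_k\le k$. The first $D$ components of $K$ are
\[
K_j(x,y)=\sum_{k\ge0}4^{-k}P_k(x)\,y_j^k,\qquad1\le j\le D .
\]
These series converge locally uniformly on the complex polydisc of radius $2$. The integral $\int K_j(x,y)\,d\mu(x)$ is a power series in $y_j$ alone. It is non-zero by the Stone--Weierstrass theorem, so it has finitely many zeros in $[-1,1]$. This proves finiteness, and settles the case where $\mu$ has infinite support.

We choose the other $2D+2$ components in the Banach space $\mathcal B$ of power series $L(x,y)=\sum L_{\alpha\beta}x^\alpha y^\beta$ with coefficients in $\R^{2D+2}$ and finite norm $\sum|L_{\alpha\beta}|2^{|\alpha|+|\beta|}$. For $\ell\ge1$, let $Y_\ell$ be the set of tuples $\eta=(c,x^1,\dots,x^\ell,y^1,\dots,y^\ell)$ in which $c\in\R^\ell\setminus\{0\}$, the $x^k\in(-2,2)^D$ are distinct, and the $y^j\in(-2,2)^D$ are distinct. It is an open subset of $\R^{(2D+1)\ell}$. Put
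\[
\Psi_L(\eta)=\Big(\sum_{k=1}^\ell c_kL(x^k,y^j)\Big)_{1\le j\le\ell}\in\R^{(2D+2)\ell}.
\]
Let $\mathcal G_\ell$ be the set of $L\in\mathcal B$ for which $\Psi_L$ has no zero in $Y_\ell$. It is a $G_\delta$ set because $Y_\ell$ is $\sigma$-compact.

To see that $\mathcal G_\ell$ is dense, fix $L$ and let $\mathcal P\subset\mathcal B$ be the space of polynomial maps of degree at most $2\ell$. By Lagrange interpolation, its elements take arbitrary values at the points $(x^k,y^j)$. So the linear map $P\mapsto\Psi_P(\eta)$ is onto for every $\eta\in Y_\ell$. It follows that $\{(\eta,P):\Psi_{L+P}(\eta)=0\}$ is a smooth manifold of dimension $\dim\mathcal P-\ell$. Its projection to $\mathcal P$ is null, so $L+P\in\mathcal G_\ell$ for almost every $P$.

By Baire's theorem there is $L\in\bigcap_\ell\mathcal G_\ell$, and we use it for the remaining components. Suppose that $\mu$ has exactly $\ell$ support points and that $\int L(x,y)\,d\mu(x)$ has $\ell$ distinct zeros. The real or the imaginary part of the weights of $\mu$ is a non-zero vector $c$, and it gives a zero of $\Psi_L$ in $Y_\ell$. This is a contradiction.
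\end{proof}

Write $Z=[-1,1]^{d-1}$, which is a single point when $d=1$.

\begin{prop}\label{prop:reduction}
Let $v_0:\R\times\R^{d-1}\to\R^m$ be $C^1$ and $2\pi$-periodic in its first variable. Suppose that on $A=[0,2\pi]\times Z$ it is revealing and $Dv_0$ has rank $d$. Then there are an integer $N\ge1$ and an analytic function $H$ such that the game \eqref{eq:form}, with $v(t,z)=v_0(Nt,z)$ and $H_1=H_2=H$, is regular and solutionless.
\end{prop}

\begin{proof}
Take $K$ and $r$ from Lemma~\ref{lem:kernel} with $D=d+1$, and let $N=2r+3$. For $a=(t,z)$ and $b=(t',z')$, define
\[
x(a)=(\cos Nt,\sin Nt,z)\in X,\qquad
W(a,b)=\sum_{j=1}^r\cos\big((j+1)t+t'\big)\,K_j\big(x(b),x(a)\big),
\]
and $H(a,b)=\varepsilon\,(W(a,b)-W(b,a))$. The least singular value of $Dv$ is bounded away from zero on $A$, so the game is regular for small $\varepsilon>0$. The map $v$ is revealing, and $v(a)$ is a continuous function of $x(a)$.

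The shift $\rho(t,z)=(t+2\pi/N,z)$ preserves $x$, hence $v$ and every $R(\theta)$. Let $\zeta=e^{2\pi\ii/N}$. For any probability measure $\nu$ on $A$,
\begin{equation}\label{eq:fourier}
\int H(\rho^ka,b)\,d\nu(b)=\varepsilon\operatorname{Re}\sum_{j=0}^{r}c_j(a)\,\zeta^{(j+1)k},\qquad k\in\mathbb Z/N\mathbb Z .
\end{equation}
Here $c_0(a)$ comes from the term $-W(b,a)$, and
\[
c_j(a)=e^{\ii(j+1)t}\int e^{\ii t'}K_j\big(x(b),x(a)\big)\,d\nu(b),\qquad1\le j\le r .
\]
The frequencies $\pm1,\dots,\pm(r+1)$ are distinct and non-zero modulo $N$. Therefore the $N$ numbers \eqref{eq:fourier} sum to zero, so Lemma~\ref{lem:ties} applies. Moreover, if all these numbers are nonpositive, then they all vanish, and so does every $c_j(a)$.

Suppose that $(s_1,s_2)$ is a pure BNE under an independent prior, and write $s_i=(t_i,z_i)$. Let $\tau_i$ be the law of $x(s_i)$, with support $S_i$. By Lemma~\ref{lem:ties}(3), $e^{\ii t_i}=\chi_i(x(s_i))$ almost surely, for a Borel function $\chi_i$ of modulus one. The complex measure $\chi_i\tau_i$ is non-zero and has support $S_i$.

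By independence, the conditional law of $s_i$ given the opponent's type is its unconditional law. Apply Lemma~\ref{lem:ties}(2) to the $N$ shifts of the opponent's equilibrium action. The coefficients $c_1,\dots,c_r$ vanish, which means that
\[
\int K(x,y)\,\chi_i(x)\,d\tau_i(x)=0
\]
for $\tau_{-i}$-almost every $y$. By continuity this holds on all of $S_{-i}$. Lemma~\ref{lem:kernel} shows that both supports are finite and that $|S_2|<|S_1|<|S_2|$, a contradiction.
\end{proof}

It remains to find revealing maps just outside the range of Lemma~\ref{lem:hide}.

\begin{thm}\label{thm:sharp}
Let $m\ge2$. In each of the following cases there is a symmetric, regular, two-agent uniform multigame, with a $d$-dimensional box of actions, that has no pure BNE under any independent prior.
\begin{enumerate}
\item $d=m-1$, and the utilities are analytic.
\item $1\le d\le m-1$, and the utilities are $C^{1,\omega}$, where $\omega$ is any prescribed positive nondecreasing function with $\omega(s)/s\to\infty$ as $s\to0$.
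\end{enumerate}
\end{thm}

\begin{proof}
In both cases we apply Proposition~\ref{prop:reduction}. Let $e_1,\dots,e_m$ be an orthonormal basis of $\R^m$ with $e_1=\one/\sqrt m$.

\emph{Case 1.} Put $v_0=y/|y|$, where
\[
y(t,z)=\cos t\;e_1+\sin t\;e_2+\sqrt m\sum_{j=1}^{m-2}z_je_{j+2}.
\]
This is the radial projection of a cylinder into the unit sphere, so it is analytic and its derivative has rank $m-1$. For $\theta\in\Delta$ we have $|\theta|\le1$ and $\theta\cdot e_1=1/\sqrt m$. Dividing $\theta$ by the length of its projection on $\operatorname{span}(e_1,e_2)$ therefore gives a point $y(t,z)$ with $z\in Z$. Hence $R(\theta)=\{a:v_0(a)=\theta/|\theta|\}$, and $v_0$ is revealing.

\emph{Case 2.} Let $M_0=1$ and $M_k=k(M_0+\dots+M_{k-1})$. Choose positive integers $q_1,q_2,\dots$ successively, so large that with $\varepsilon_k=M_k/q_k^2$,
\begin{equation}\label{eq:choice}
\frac{M_k}{q_k}\le2^{-k-1},\qquad
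\varepsilon_{k+1}\le\frac{\varepsilon_k}{2k},\qquad
M_k\min\Big(s,\frac2{q_k}\Big)\le2^{-k}\omega(s)\quad\text{for all }s>0 .
\end{equation}
For large $q_k$, the last condition holds for $s\le2/q_k$ because $\omega(s)/s\to\infty$. It then holds for larger $s$ by monotonicity. Define
\[
\gamma(t)=\cos t\;e_1+\sin t\;e_2+\sum_{k\ge1}\varepsilon_k\cos(q_kt)\,w_k,
\qquad v_0(t,z)=\gamma(t)+\sum_{j=1}^{d-1}z_je_{j+2}.
\]
The derivative of the $k$-th term of the series is bounded by $M_k/q_k$ and is $M_k$-Lipschitz. By \eqref{eq:choice}, and since $\min(s,1)\le C\omega(s)$, the map $v_0$ is $C^{1,\omega}$. The projection of $\gamma'(t)$ on $\operatorname{span}(e_1,e_2)$ has length at least $1/2$, so $Dv_0$ has rank $d$.

Let $(t,z)\in R(\theta)$. By periodicity, $t$ maximizes $f=\theta\cdot\gamma$ on all of $\R$. Fix $k$, put $c=\theta\cdot w_k$, and write
\[
f(s)=P(s)+\varepsilon_kc\cos(q_ks)+T(s),
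\]
where $P$ collects the circle and the terms before the $k$-th, and $T$ the later terms. Then $|P''|\le M_0+\dots+M_{k-1}=M_k/k$ and $|T|\le2\varepsilon_{k+1}\le\varepsilon_k/k$.

Choose $t_-\le t\le t_+$ with $t_+-t_-=2\pi/q_k$ and $c\cos(q_kt_\pm)=|c|$. Since $t$ is a maximizer, $f(t)$ is at least the value at $t$ of the linear interpolant of $f$ between $t_-$ and $t_+$. The interpolation error of $P$ is at most $\frac18(2\pi/q_k)^2M_k/k=\pi^2\varepsilon_k/(2k)$, and that of $T$ is at most $2\varepsilon_k/k$. Dividing by $\varepsilon_k$ and using $\pi^2/2+2<7$, we get
\[
(\theta\cdot w_k)\cos(q_kt)\ge|\theta\cdot w_k|-\frac7k\qquad\text{for every }k .
\]
Suppose that $(t,z)\in R(\theta')$ for a second type $\theta'$. By linear independence and the density of $(w_k)$, there is $\delta>0$ such that $\theta\cdot w_k>\delta$ and $\theta'\cdot w_k<-\delta$ for infinitely many $k$. For such $k>7/\delta$, the number $\cos(q_kt)$ is both positive and negative. This is impossible, so $v_0$ is revealing.
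\end{proof}

For example, $\omega(s)=s\log(e+1/s)$ gives a regular solutionless game whose utilities are $C^{1,\alpha}$ for every $\alpha<1$.

\section{Conclusion}

For regular uniform multigames with independent continuous priors, pure equilibrium existence extends to a continuum of actions when $d\le m-2$ and the utilities are $C^{1,1}$ (Theorem~\ref{thm:exist}). One more action dimension, or any modulus with $\omega(s)/s\to\infty$, allows games that have no pure equilibrium under any independent prior (Theorem~\ref{thm:sharp}). Without regularity, even $C^\infty$ games with scalar actions can fail for every common prior (Theorem~\ref{thm:smooth}). The solutionless class proposed in \cite{HE} is thus empty for finite action sets (Proposition~\ref{prop:finite}) and non-empty for an interval.

Our examples rely on exact ties between actions, and we do not claim that they survive perturbations of the utilities. We leave two questions open. Can a regular multigame fail to have a pure equilibrium under every correlated prior? Under the hypotheses of Theorem~\ref{thm:exist}, is there always a finitely supported independent prior with a pure equilibrium?

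\begin{thebibliography}{99}
\bibitem{Athey} S. Athey. Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. \emph{Econometrica} 69, 2001.
\bibitem{BC} S. Bianchini and F. Cavalletti. The Monge problem for distance cost in geodesic spaces. \emph{Comm. Math. Phys.} 318, 2013.
\bibitem{CD} L. Caravenna and S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. \emph{J. Funct. Anal.} 258, 2010.
\bibitem{EG} A. Edalat and S. Hossein Ghorban. Prior independent equilibria and linear multi-dimensional Bayesian games. arXiv:1804.02806, 2018.
\bibitem{EH} E. Einy and O. Haimanko. Pure-strategy equilibrium in Bayesian potential games with absolutely continuous information. \emph{Games Econ. Behav.} 140, 2023.
\bibitem{EvG} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
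\bibitem{HS} W. He and X. Sun. On the diffuseness of incomplete information game. \emph{J. Math. Econ.} 54, 2014. arXiv:1307.5271.
\bibitem{HE} S. Huot and A. Edalat. Pure Bayesian Nash equilibrium for Bayesian games with multidimensional vector types and linear payoffs. arXiv:2310.13992, 2023.
\bibitem{Kal} O. Kallenberg. \emph{Foundations of Modern Probability}, 2nd edition. Springer, 2002.
\bibitem{Kec} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{KRS} M. A. Khan, K. P. Rath and Y. Sun. On a private information game without pure strategy equilibria. \emph{J. Math. Econ.} 31, 1999.
\bibitem{KS} M. A. Khan and Y. Sun. Pure strategies in games with private information. \emph{J. Math. Econ.} 24, 1995.
\bibitem{KZ} M. A. Khan and Y. Zhang. On the existence of pure-strategy equilibria in games with private information: a complete characterization. \emph{J. Math. Econ.} 50, 2014.
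\bibitem{MW} P. R. Milgrom and R. J. Weber. Distributional strategies for games with incomplete information. \emph{Math. Oper. Res.} 10, 1985.
\bibitem{RR} R. Radner and R. W. Rosenthal. Private information and pure-strategy equilibria. \emph{Math. Oper. Res.} 7, 1982.
\bibitem{Reny} P. J. Reny. On the existence of monotone pure-strategy equilibria in Bayesian games. \emph{Econometrica} 79, 2011.
\bibitem{Sch} I. J. Schoenberg. On the Peano curve of Lebesgue. \emph{Bull. Amer. Math. Soc.} 44, 1938.
\bibitem{Wie} J. A. Wieacker. The convex hull of a typical compact set. \emph{Math. Ann.} 282, 1988.
\end{thebibliography}

\end{document}
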